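\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DET}{\mathrm{DET}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}
\title{The Price of Determinism in Refund Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller with no costs offers one item to one buyer. The buyer has one of $m$ private types, which determines the distribution of her value, and she learns the value only after buying. We determine, up to constant factors, how much revenue the seller can lose by using deterministic instead of randomized refunds. If the types are ordered by first-order stochastic dominance, the worst-case ratio between the two optimal revenues is $\Theta(m/\log m)$. This holds even for regular value distributions, and it is also the worst case for unordered types. If the types are ordered by hazard rates or by likelihood ratios, the worst-case ratio is $\Theta(\sqrt m)$. If the value distributions are both regular and ordered by hazard rates, then a single price, with either no refund or a full refund, earns at least $1/41$ of the optimal randomized revenue, for every $m$ and every distribution over types.

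\keywords{Return policies \and Sequential screening \and Power of randomization \and Approximate optimality.}
\end{abstract}

\section{Introduction}

A shopper who orders a jacket online finds out what it is worth to her when the parcel arrives. Stores respond with return policies: some goods are final sale, some can be returned for free, and some carry a restocking fee. All of these policies are deterministic, in that the shopper knows at checkout what she will get back. Theory gives the store more freedom. It could draw the refund from a lottery, and use different lotteries to tell different shoppers apart. How much revenue does a store give up by never doing so?

The standard model for this question is the sequential screening model of Courty and Li~\cite{CL}. The buyer privately knows a type, the type determines the distribution of her value, and she observes the value after the sale. Alaei, Chawla, Huang, Makhdoumi, and Malekian~\cite{ACHMM} showed how to compute the best deterministic refund mechanism when higher types have stochastically higher values. Li and Shi~\cite{LS} showed that randomization can be strictly better with ordered types. This leaves open how the deterministic optimum compares with the true one. With $m$ types, a single nonrefundable price already loses at most a factor $m$. We are not aware of a better general upper bound, or of an earlier example in this model with an unbounded loss.

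We find the {\bf worst-case ratio between the optimal randomized and the optimal deterministic revenue}, up to constant factors, under each of the three usual stochastic orders. We also give conditions under which the ratio is constant. Table~\ref{tab:results} lists the results. Throughout, the type set is finite, values are nonnegative with finite means, and the seller has no production or return costs.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\quad}l@{\quad}c@{\quad}c@{\quad}c}
\hline
Order on types & Value distributions & $m$ types & $m$ equally likely types & Theorem\\
\hline
Stochastic dominance & arbitrary, or regular & $\Theta(m/\log m)$ & $\Theta(\log m/\log\log m)$ & \ref{thm:fosd}\\
Hazard rate, or likelihood ratio & arbitrary & $\Theta(\sqrt m)$ & $\Theta(\sqrt{\log m})$ & \ref{thm:hr}\\
Hazard rate & regular & at most $41$ & at most $41$ & \ref{thm:reg}\\
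\hline
\end{tabular}
\medskip
\caption{Worst-case ratio of the optimal revenue to the optimal deterministic revenue.}
\label{tab:results}
\end{table}

\paragraph{Ordered types.} Stochastic dominance makes the deterministic problem one-dimensional, so one might expect it to limit the value of lotteries. In the worst case it does not. The ratio is $O(m/\log m)$ for arbitrary types, and it can be $\Omega(m/\log m)$ for ordered types with regular value distributions. It is also unbounded for equally likely ordered types, the normalization used in~\cite{ACHMM}.

\paragraph{When simple return policies suffice.} Suppose that the value distributions are regular in Myerson's sense and that higher types have lower hazard rates. Examples are the shifts of a distribution with monotone hazard rate, the rescalings of such a distribution, and Pareto distributions of a common shape with finite means. We show that the better of ``final sale'' and ``free returns,'' at a single price, is then a $41$-approximation to the optimal randomized mechanism. No condition is placed on the probabilities of the types or on dynamic virtual values. Both assumptions matter. The ratio is unbounded if hazard rate order is weakened to stochastic dominance. Without regularity it can be $\Omega(\sqrt m)$, even under likelihood ratio order.

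\paragraph{Techniques.} Our upper bounds use incentive constraints between types that are far apart. For the general bound, we use the revenue of deterministic menus to define a new coordinate on the refund axis. In this coordinate, the extra fee that one lottery commands over another is at most a transport distance between them. Distributions on an interval have small covers in that distance, so most lotteries are nearly redundant. Under hazard rate order, we show that normalized information rents sum to at most one along every chain of types. For regular values, we turn this budget into a distribution over posted prices.

\subsection{Related literature}

Courty and Li~\cite{CL} and Es\H{o} and Szentes~\cite{ES} solve sequential screening problems under conditions that make local incentive constraints sufficient, and obtain deterministic optimal mechanisms. Battaglini and Lamba~\cite{BL} study how this first-order approach fails in dynamic contracting. The two papers closest to ours deal with such failures in opposite ways. Alaei et al.~\cite{ACHMM} optimize within the deterministic class. Li and Shi~\cite{LS} characterize when the optimum is randomized, under a strengthening of stochastic dominance and mainly for three types. We measure the distance between these two optima.

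Other work explains simple return policies through exact optimality. Yang~\cite{Yang} shows that a nonrefundable price is optimal when higher types have values that are both larger and more dispersed on the logarithmic scale. Hinnosaar and Kawai~\cite{HK} and Sanguanmoo~\cite{San} study sellers with worst-case objectives. Kr\"ahmer and Strausz~\cite{KS} and Bergemann, Castro, and Weintraub~\cite{BCW20} ask when a posted price is optimal under ex post participation constraints. In that setting a posted price is a $2$-approximation if the types' profit functions are concave in the price on a common support~\cite{BCW22}. Our benchmark is the Bayesian optimum with interim participation, which may also collect nonrefundable fees. Iyer et al.~\cite{ISXZ} study upfront and usage payments in a related model of selling a service.

Unbounded gaps between lotteries and deterministic prices for several correlated items are due to Briest et al.~\cite{BCKW} and Hart and Nisan~\cite{HN}. Papadimitriou et al.~\cite{PPPR} separate deterministic from randomized mechanisms in a two-period model with an item for sale in each period. Our first lower bound takes from~\cite{BCKW,HN} the idea of selling well-separated lotteries to types at geometrically growing scales. Our upper bound keeps one type per scale, as do Psomas, Schvartzman, and Weinberg~\cite{PSW}. Refunds differ from the multi-item setting in two ways: allocations must be monotone in the value, and the seller earns a second payment when the buyer keeps the item. The first feature also appears in the ordered items model of Chawla et al.~\cite{CRTT}, who prove a constant gap against the weaker buy-many benchmark. Finally, our bound on fees under hazard rate order is a form of the pure bundling theorem of Haghpanah and Hartline~\cite{HH}. The main work in Sections~\ref{sec:hr} and~\ref{sec:reg} is to bound the second payment.

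\section{Problem Formulation}\label{sec:model}

\paragraph{Buyer types and values.} The buyer has type $t\in[m]$ with probability $f_t>0$, and we write $q_t=\sum_{s\ge t}f_s$. Given $t$, her value $V_t\ge0$ has survival function $S_t(v)=\Pr[V_t\ge v]$ and finite mean $\mu_t$. Different types may have the same distribution, and at least one mean is positive. For $R\ge 0$ let
\[
C_t(R)=\E[(V_t-R)^+]=\int_R^\infty S_t(v)\,dv,\qquad \rho_t(R)=R\,S_t(R),
\]
and set $C_t(\infty)=\rho_t(\infty)=0$. We write $\log$ for the logarithm to base $2$. Each result says which of the following assumptions it uses.

\begin{definition}[Orders and regularity]
The types are \emph{ordered} if $S_s\le S_t$ whenever $s<t$. They are \emph{hazard rate ordered} if $S_t(v')S_s(v)\ge S_t(v)S_s(v')$ whenever $s<t$ and $v<v'$. They are \emph{likelihood ratio ordered} if the same inequality holds for their densities or probability mass functions. Type $t$ is \emph{regular} if $1/S_t:[0,\infty)\to[1,\infty]$ is convex.
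\end{definition}

Likelihood ratio order implies hazard rate order, which implies that the types are ordered~\cite{SS}. For a distribution with a smooth positive density $g_t$ on an interval, differentiating twice shows that our notion of regularity is the usual one: $v-S_t(v)/g_t(v)$ is nondecreasing.

\subsection{Refund mechanisms}

Suppose that the buyer pays $p$, learns her value, and may then return the item for a random refund $X$. This is payoff equivalent to paying a \emph{fee} $a=p-\E[X]$ for the right to buy at the price $X$. We use the second description, and we allow $X=\infty$, meaning that the buyer does not keep the item.

\begin{definition}[Refund mechanism]
A mechanism gives each type $t$ an option $(a_t,X_t)$, where $a_t\in\mathbb R$ and $X_t$ is a random variable in $[0,\infty]$ independent of the value, such that
\begin{equation}
\E[C_t(X_t)]-a_t\ \ge\ \E[C_t(X_s)]-a_s\qquad\text{for all }t\in[m],\ s\in\{0,\dots,m\}.\tag{IC}\label{eq:ic}
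\end{equation}
Here $(a_0,X_0)=(0,\infty)$ is the \emph{null option}. Type $t$ pays $\Rev_t=a_t+\E[\rho_t(X_t)]$ in expectation, and the revenue is $\sum_t f_t\Rev_t$. The mechanism is \emph{deterministic} if every $X_t$ is a constant.
\end{definition}

We call $\sum_tf_ta_t$ the \emph{fee revenue} and $\sum_tf_t\E[\rho_t(X_t)]$ the \emph{exercise revenue}. A menu of options defines a mechanism by letting each type choose a best option or the null option, with ties broken as the seller wishes. Let $\OPT$ and $\DET$ be the suprema of the revenue over all mechanisms and over deterministic ones. We also use
\[
\NR=\max_{P\ge0}\ P\sum_{t:\mu_t\ge P}f_t,\qquad \FR=\sup_{R\ge0}\ \sum_tf_t\rho_t(R),\qquad \WEL=\sum_tf_t\mu_t .
\]
The first is the best revenue of one price with no refund, the option $(P,0)$. The second is the best revenue of one price with a full refund, the option $(0,R)$. Both are at most $\DET$. The third is the full welfare.

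\subsection{Basic reductions}

The following standard facts are proved in the appendix. Part (a) is the equivalence between return policies and refunds in~\cite{ACHMM}, and it shows that $\OPT$ is the optimum over all two-phase mechanisms.

\begin{lemma}\label{lem:basic}
(a) Allowing arbitrary second-phase menus of allocation probabilities and transfers does not increase $\OPT$ or $\DET$. (b) Requiring nonnegative fees does not decrease them. (c) They do not change if types with the same distribution are merged, or if a type whose value is always $0$ is added or deleted while the other weights $f_t$ are kept fixed.
\end{lemma}

From now on all fees are nonnegative. All five quantities above scale linearly with $f$, so in examples the weights $f_t$ need not sum to one. Since $C_t(R)+\rho_t(R)\le\mu_t$, participation gives $0\le\Rev_t\le\mu_t$. Also $f_t\mu_t\le\NR$, and for ordered types $\NR=\max_tq_t\mu_t$.

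Call $t\in[m]$ a \emph{record} if $a_t>\max\{a_0,\dots,a_{t-1}\}$. Let $t_1<t_2<\cdots$ be the records and let $t_0=0$. Each $a_t$ is at most $a_{t_k}$ for the last $t_k\le t$, so
\begin{equation}\label{eq:records}
\sum_tf_ta_t\ \le\ \sum_{k\ge1}q_{t_k}\,(a_{t_k}-a_{t_{k-1}}).
\end{equation}

\section{Types ordered by stochastic dominance}\label{sec:fosd}

\subsection{A covering bound}

We start with a bound for types whose weights decrease geometrically. It uses no order on the value distributions.

A \emph{ladder} is a sequence of distinct types $t_1,\dots,t_L$ with weights $\omega_i>0$ such that $\omega_{i+1}\le\omega_i/2$. Write $y_i=\omega_iS_{t_i}$. For $D>0$, the ladder is \emph{$D$-bounded} if
\begin{align}
\sum_{i=1}^L\int_{R_i}^{R_{i-1}}y_i(v)\,dv&\le D&&\text{for all }\infty=R_0\ge R_1\ge\dots\ge R_L\ge0,\tag{B1}\label{eq:b1}\\
\sum_{i=1}^LR\,y_i(R)&\le D&&\text{for all }R\ge0.\tag{B2}\label{eq:b2}
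\end{align}
In our applications, the first sum corresponds to the fees of a deterministic menu and the second to the revenue of a fully refundable price.

\begin{lemma}\label{lem:cover}
For every $D$-bounded ladder, every mechanism, and every integer $k\ge1$,
\[
\sum_{i=1}^L\omega_i\Rev_{t_i}\ \le\ D\Big(\frac{4L}{k}+5\cdot4^k\Big).
\]
\end{lemma}

The main idea is to map each type's refund into $[0,D]$, using the largest partial sums in~\eqref{eq:b1}. The classical staircase cover of monotone functions then sorts the resulting distributions into $4^k$ classes. All types in a class can imitate its first member, and this forces their payments to be small on average.

\begin{proof}
Write $Y_i=X_{t_i}$, $A_i=\omega_ia_{t_i}$, $P_i=\omega_i\E[\rho_{t_i}(Y_i)]$, and $\Gamma_i(R)=\int_R^\infty y_i$. By~\eqref{eq:b1},
\begin{equation}\label{eq:single}
A_i+P_i=\omega_i\Rev_{t_i}\le\Gamma_i(0)\le D.
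\end{equation}

\emph{The new coordinate.} For $v\in[0,\infty]$ define
\[
H_i(v)=\sup\Big\{\sum_{l=i}^L\int_{R_l}^{R_{l-1}}y_l\ :\ v=R_{i-1}\ge R_i\ge\dots\ge R_L\ge0\Big\}.
\]
By~\eqref{eq:b1}, $0\le H_i\le D$. Choosing $R_i=v$ shows that $H_i\ge H_{i+1}$. Extending the first interval shows that $H_i(v')\ge H_i(v)+\int_v^{v'}y_i$ for $v\le v'$. Hence $H_i$ is nondecreasing, and
\begin{equation}\label{eq:height}
\Gamma_i(v)-\Gamma_i(v')\le\big(H_j(v')-H_i(v)\big)^+\qquad\text{for all }j<i\text{ and all }v,v'.
\end{equation}

\emph{The classes.} Let $Y_i(u)$, $u\in(0,1)$, be the quantile function of $Y_i$. Then $Q_i(u)=H_i(Y_i(u)/2)$ is nondecreasing with values in $[0,D]$. The \emph{signature} of $i$ is the sequence $\sigma_l=\lfloor kQ_i(l/k)/D\rfloor$, $l=1,\dots,k-1$. It is nondecreasing with entries in $\{0,\dots,k\}$, so there are at most $\binom{2k-1}{k-1}\le4^k$ signatures. Put $\sigma_0=0$ and $\sigma_k=k$.

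Suppose that $j<i$ have the same signature. On $((l-1)/k,l/k)$ we have $Q_j-Q_i\le(\sigma_l-\sigma_{l-1}+1)D/k$. By~\eqref{eq:height},
\begin{equation}\label{eq:close}
\E[\Gamma_i(Y_i/2)]-\E[\Gamma_i(Y_j/2)]\le\int_0^1(Q_j-Q_i)^+\,du\le\frac{D}{k^2}\sum_{l=1}^k(\sigma_l-\sigma_{l-1}+1)=\frac{2D}k.
\end{equation}

\emph{The payments.} Since $y_i$ is nonincreasing,
\[
\tfrac R2\,y_i(R)\ \le\ \Gamma_i(R/2)-\Gamma_i(R)\ \le\ \tfrac R2\,y_i(R/2),
\]
where all terms are read as $0$ at $R=\infty$. Constraint~\eqref{eq:ic} gives $A_i\le(\omega_i/\omega_j)A_j+\E[\Gamma_i(Y_i)]-\E[\Gamma_i(Y_j)]$. Apply the left inequality at $R=Y_i$ and the right one at $R=Y_j$. With~\eqref{eq:single} and~\eqref{eq:close}, this yields
\[
A_i+\tfrac12P_i\ \le\ 2^{j-i}D+\frac{2D}k+\E\big[\tfrac{Y_j}2\,y_i(Y_j/2)\big].
\]
Let $j$ be the first index with its signature, and sum over the other indices $i$ with that signature. The first terms sum to at most $D$, and so do the last terms, by~\eqref{eq:b2}. So the indices that are not first in their class contribute at most $2(2D\cdot4^k+2DL/k)$ to $\sum_i(A_i+P_i)$. The first indices contribute at most $4^kD$ by~\eqref{eq:single}.\qed
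\end{proof}

\subsection{Upper bounds for ordered and for arbitrary types}

We now extract ladders from an instance, with $D$ a constant multiple of $\DET$.

\begin{lemma}\label{lem:ordered}
For ordered types, $\OPT=O(L/\log L)\cdot\DET$, where $L=2+\log(1/f_m)$.
\end{lemma}

\begin{proof}
Fix a mechanism. Put type $t$ in level $h$ if $2^{-h-1}<q_t\le2^{-h}$. At most $L$ levels are nonempty. In each of them choose a type $t$ with the largest $\Rev_t$. Its level has probability at most $2^{-h}<2q_t$. Keep the even or the odd levels, whichever have the larger sum of $q_t\Rev_t$ over the chosen types. We obtain types $t_1<t_2<\cdots$ with $q_{t_{i+1}}\le q_{t_i}/2$, and the revenue is at most $4\sum_iq_{t_i}\Rev_{t_i}$. We claim that this ladder, with $\omega_i=q_{t_i}$, is $2\DET$-bounded.

For~\eqref{eq:b1}, offer the options $(\alpha_i,R_i)$, where $\alpha_0=0$ and $\alpha_i-\alpha_{i-1}=\int_{R_i}^{R_{i-1}}S_{t_i}$. A type $t\ge t_i$ weakly prefers option $l$ to option $l-1$ for every $l\le i$. Breaking ties toward larger indices, she pays a fee of at least $\alpha_i$. Hence $\sum_iq_{t_i}(\alpha_i-\alpha_{i-1})\le\DET$.

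For~\eqref{eq:b2}, consider the types $t$ with $t_i\le t<t_{i+1}$, or all $t\ge t_i$ if $i$ is last. They have total probability at least $q_{t_i}/2$, and each has $\rho_t\ge\rho_{t_i}$. So $\sum_iq_{t_i}\rho_{t_i}(R)\le2\FR$.

Now apply Lemma~\ref{lem:cover} with $k=\lceil(\log L)/4\rceil$, for which $4^k\le4\sqrt L$.\qed
\end{proof}

\begin{lemma}\label{lem:arbitrary}
For any $m\ge2$ types, ordered or not, $\OPT=O(m/\log m)\cdot\DET$.
\end{lemma}

\begin{proof}
Call $t$ \emph{heavy} if $f_t\mu_t>\DET/\log m$. The other types contribute at most $m\,\DET/\log m$ to the revenue of any mechanism. Put a heavy type in level $h$ if $2^{-h-1}<f_t\le2^{-h}$. Every such type accepts the nonrefundable price $2^h\DET/\log m$, so a level contains at most $2\log m$ types. Number the types within each level. Group the heavy types by this number and by the residue of $h$ modulo $\lceil\log m\rceil+1$. This gives $G=O(\log^2m)$ groups, and any two probabilities in a group differ by a factor of at least $m$.

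List a group as $t_1,t_2,\dots$ by decreasing probability and put $\omega_i=f_{t_i}$. We claim that this ladder is $3\DET$-bounded. Condition~\eqref{eq:b2} follows from $\FR\le\DET$. For~\eqref{eq:b1}, let $b_i=\int_{R_i}^{R_{i-1}}S_{t_i}$, so that $\omega_ib_i\le\DET$. Discard the indices with $\omega_ib_i\le\DET/m$, which contribute at most $\DET$. For remaining indices $j<i$,
\[
b_i>\frac{\DET}{m\,\omega_i}\ge\frac{\DET}{\omega_j}\ge b_j .
\]
Offer the options $(b_i/2,R_i)$ for the remaining $i$. Type $t_i$ gets utility $C_{t_i}(R_{i-1})+b_i/2$ from option $i$, and at most $C_{t_i}(R_{i-1})$ from an earlier option or the null option. Later options have larger fees, so she pays at least $b_i/2$. The remaining indices therefore contribute at most $2\DET$, which proves the claim.

Apply Lemma~\ref{lem:cover} to every group with $k=\lceil(\log m)/4\rceil$. The heavy types contribute at most $3\DET\,(4m/k+20G\sqrt m)=O(m/\log m)\cdot\DET$.\qed
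\end{proof}

\subsection{A matching lower bound with regular values}

\begin{lemma}\label{lem:lbfosd}
For every $m\ge8$ there are $m$ ordered regular types with weights $f_t=2^{-t}$ for which $\OPT\ge m/10$ and $\DET=O(\log m)$.
\end{lemma}

We cut the value axis into $O(\log m)$ blocks and assign a codeword to each type. The codeword marks the blocks that matter more to her, and her lottery allocates slightly more on these blocks. Lotteries can then charge every type a new fee, while a deterministic menu can charge for each block only once. The blocks are so long that the exercise revenue is negligible.

\begin{proof}
\emph{The code.} Let $d=2\lceil8\ln m\rceil$. By Hoeffding's inequality, a Hamming ball of radius $d/8$ covers at most a fraction $e^{-d/16}\le1/m$ of $\{0,1\}^{d/2}$. So we can greedily choose $m$ words at pairwise distance more than $d/8$. Append to each word its complement. The resulting words $b_t=(b_{t1},\dots,b_{td})$ have $d/2$ ones each, and for $s\ne t$,
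\begin{equation}\label{eq:code}
\sum_{k=1}^d(b_{tk}-b_{sk})(1+b_{tk})=|\{k:b_{tk}=1,\ b_{sk}=0\}|>d/8.
\end{equation}

\emph{The types.} Put $b_{t0}=1$ and $B_{-1}=0$. For $k=0,\dots,d$ let
\[
\ell_k=2^km,\qquad B_k=e^{\ell_0+\dots+\ell_k},\qquad c_{tk}=\frac{2^t(1+b_{tk})}{\ell_k}.
\]
Let $c_t(v)=c_{tk}$ on $(B_{k-1},B_k]$, and define
\[
S_t(v)=\Big(1+\int_0^v\frac{dw}{c_t(w)}\Big)^{-1}\quad\text{for }v\le B_d,\qquad S_t(v)=0\quad\text{for }v>B_d .
\]
We have $c_{t,k-1}/c_{tk}\in[1,4]$, so $1/S_t$ is convex and the types are regular. We have $c_{t+1,k}\ge c_{tk}$, so they are ordered. For the analysis, define $S_0$ by the same formulas with $t=0$ and $b_{0k}=1$ for all $k$.

Let $I_{tk}=\int_{B_{k-1}}^{B_k}S_t=c_{tk}\ln\big(S_t(B_{k-1})/S_t(B_k)\big)$ for $0\le t\le m$. Since $c_{tk}\le e^m\le B_k$ and $B_{k-1}\le B_k/2$,
\[
\frac{B_k}{2c_{tk}}\le\frac1{S_t(B_k)}\le\frac{2B_k}{c_{tk}}\qquad(k=0,\dots,d).
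\]
For $k\ge1$ the ratio $S_t(B_{k-1})/S_t(B_k)$ therefore lies between $e^{\ell_k}/4$ and $16e^{\ell_k}$. As $\ln16<3$,
\begin{equation}\label{eq:blocks}
\sum_{k=1}^d\big|I_{tk}-2^t(1+b_{tk})\big|\le3\sum_{k=1}^dc_{tk}\le\frac{6\cdot2^t}m .
\end{equation}

\emph{A randomized menu.} Let $Z_t$ take values in $\{B_0,\dots,B_d\}$, with $\Pr[Z_t\le v]=(k-1+b_{tk})/d$ for $v\in[B_{k-1},B_k)$ and $k=1,\dots,d$. These probabilities are nondecreasing in $k$ and lie in $[0,1]$. Offer the options $(2^t/10,Z_t)$ for $t\in[m]$. We have $\E[C_t(Z_s)]=\frac1d\sum_{k=1}^d(k-1+b_{sk})I_{tk}$. By~\eqref{eq:code}, \eqref{eq:blocks}, and $md>240$, for $s\neq t$,
\[
\E[C_t(Z_t)]-\E[C_t(Z_s)]\ \ge\ \frac{2^t}d\Big(\frac d8-\frac6m\Big)\ >\ \frac{2^t}{10}.
\]
So type $t$ strictly prefers option $t$ to every option $s<t$ and to the null option. She pays a fee of at least $2^t/10$, and $\OPT\ge m/10$.

\emph{Deterministic mechanisms.} Since $c_t(v)\le c_{t0}$, we have $\rho_t(R)\le c_{t0}=2^{t+1}/m$ for all $R$. The exercise revenue is thus at most $2$. Now let $(a_t,R_t)$ be a deterministic mechanism with records $t_1<t_2<\cdots$. By~\eqref{eq:ic},
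\[
0<a_{t_k}-a_{t_{k-1}}\le C_{t_k}(R_{t_k})-C_{t_k}(R_{t_{k-1}}).
\]
Hence $R_{t_k}<R_{t_{k-1}}$, and the intervals $(R_{t_k},R_{t_{k-1}})$ are disjoint. By~\eqref{eq:records}, the fee revenue is at most $\int_0^\infty\max_tq_tS_t$. We have $q_t\le2^{1-t}$, and $2^{-t}S_t\le S_0$ because $2^{-t}c_{tk}\le c_{0k}$. Moreover $I_{00}=\frac2m\ln(1+me^m/2)\le4$, so~\eqref{eq:blocks} gives $\int_0^\infty S_0\le2d+5$. In total, $\DET\le4d+12$.\qed
\end{proof}

Together, these lemmas give the following theorem.

\begin{theorem}\label{thm:fosd}
Over instances with $m$ ordered types, the supremum of $\OPT/\DET$ is $\Theta(m/\log m)$. Over instances with $m$ equally likely ordered types, it is $\Theta(\log m/\log\log m)$. Both statements remain true if all types must be regular. The first remains true if the types need not be ordered.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:arbitrary} and~\ref{lem:lbfosd} cover general probabilities. For equal probabilities, the upper bound is Lemma~\ref{lem:ordered} with $f_m=1/m$. For the lower bound, take the instance of Lemma~\ref{lem:lbfosd} with $m'=\lfloor\log m\rfloor$ types. Replace type $t$ by $2^{m'-t}$ copies of weight $2^{-m'}$ each. Then add lowest types of value $0$ and the same weight until there are $m$ types. By Lemma~\ref{lem:basic}(c) the ratio is unchanged.\qed
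\end{proof}

\section{Types ordered by hazard rates}\label{sec:hr}

In this section and the next, the types are hazard rate ordered. Ordered types with equal means have the same distribution. So, by Lemma~\ref{lem:basic}(c), in proving upper bounds we may assume that $0<\mu_1<\dots<\mu_m$. This does not change $\NR$, $\FR$, or $\WEL$.

\subsection{A budget for information rents}

We measure each type's payoffs relative to her mean. Let
\[
x_t(v)=\frac{S_t(v)}{\mu_t},\qquad W_t(R)=\int_R^\infty x_t=\frac{C_t(R)}{\mu_t},\qquad w_t(R)=\frac{\rho_t(R)}{\mu_t}.
\]
Then $x_t$ is a nonincreasing probability density bounded by $1/\mu_t$, so
\begin{equation}\label{eq:left}
w_t(R)\ \le\ 1-W_t(R)\ \le\ R/\mu_t .
\end{equation}

\begin{lemma}\label{lem:tp2}
For $s<t$ and $0\le v\le R$:
\begin{enumerate}
\item[(a)] $W_t(R)-W_s(R)\ \ge\ W_s(R)\,\big(W_t(v)-W_s(v)\big)\ \ge\ 0$;
\item[(b)] $W_t(R)-W_s(R)\ \ge\ w_s(R)-w_t(R)$.
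\end{enumerate}
\end{lemma}

\begin{proof}
We may take $R<\infty$. By hazard rate order,
\[
W_t(R)W_s(v)-W_s(R)W_t(v)=\int_v^R\!\!\int_R^\infty\big(x_t(u')x_s(u)-x_s(u')x_t(u)\big)\,du'\,du\ \ge\ 0 .
\]
Taking $v=0$ gives $W_t\ge W_s$. The inequality can be rewritten as $W_s(v)\,(W_t(R)-W_s(R))\ge W_s(R)\,(W_t(v)-W_s(v))$, and $W_s(v)\le1$ gives (a).

If $x_t(R)\ge x_s(R)$, then (b) follows from (a). Otherwise let $\theta=x_t(R)/x_s(R)<1$. Hazard rate order gives $x_t\le\theta x_s$ on $[0,R]$. Hence $W_t(R)-W_s(R)=\int_0^R(x_s-x_t)\ge(1-\theta)R\,x_s(R)=w_s(R)-w_t(R)$.\qed
\end{proof}

Fix a mechanism. For $s<t$ define
\[
\pi_t=\E[W_t(X_t)]\in[0,1],\qquad \Delta(s,t)=\E[W_t(X_s)-W_s(X_s)]\ge0 .
\]
Thus $\Delta(s,t)$ is the additional share of her mean that type $t$ obtains from the lottery of type $s$. The next lemma bounds these rents along every chain, including chains that skip types.

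\begin{lemma}\label{lem:budget}
For all types $t_1<\dots<t_r$ we have $\sum_{k=2}^r\Delta(t_{k-1},t_k)\le\pi_{t_r}$. Moreover, the fee revenue is at most $\NR$.
\end{lemma}

\begin{proof}
Dividing~\eqref{eq:ic} by $\mu_t$ gives $\Delta(s,t)+(a_t-a_s)/\mu_t\le\pi_t-\pi_s$ for $1\le s<t$, and $a_t/\mu_t\le\pi_t$. Summing along the chain, with $t_0=0$,
\begin{equation}\label{eq:chain}
\sum_{k=2}^r\Delta(t_{k-1},t_k)+\sum_{k=1}^r\frac{a_{t_k}-a_{t_{k-1}}}{\mu_{t_k}}\ \le\ \pi_{t_r}.
\end{equation}
The second sum equals $a_{t_r}/\mu_{t_r}+\sum_{k=1}^{r-1}a_{t_k}(1/\mu_{t_k}-1/\mu_{t_{k+1}})$, which is nonnegative. This proves the first claim. For the second, apply~\eqref{eq:chain} to the records. Its second sum is at most $1$, and $q_t\le\NR/\mu_t$. So~\eqref{eq:records} bounds the fee revenue by $\NR$.\qed
\end{proof}

\subsection{A square-root upper bound}

\begin{lemma}\label{lem:sqrt}
For hazard rate ordered types, $\OPT\le\NR+4\sqrt{\FR\cdot\WEL}$.
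\end{lemma}

Suppose that a type pays a sizable share of her mean on exercise. If the next types would pay a similar share under her lottery, then one fully refundable price collects from all of them. If one of them would not, then Lemma~\ref{lem:tp2}(b) says that part of the rent budget has been spent.

\begin{proof}
Fix a mechanism and let $r_t=\E[w_t(X_t)]$. By~\eqref{eq:left}, $r_t\le1-\pi_t$. For $\varepsilon\in(0,1]$ let $M(\varepsilon)=\sum_{t:r_t\ge\varepsilon}f_t\mu_t$. The exercise revenue is $\sum_tf_t\mu_tr_t=\int_0^1M(\varepsilon)\,d\varepsilon$.

Suppose $M(\varepsilon)>0$. Scan the types with $r_t\ge\varepsilon$ in increasing order and split them into runs. A run that starts at $s$ continues as long as the scanned type $t$ has $\E[w_t(X_s)]\ge\varepsilon/2$, and the first type that fails this test starts the next run. For the run starting at $s$,
\[
\frac\varepsilon2\sum_{t\text{ in the run}}f_t\mu_t\ \le\ \E\Big[\sum_tf_t\rho_t(X_s)\Big]\ \le\ \FR .
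\]
Let the runs start at $s_1<\dots<s_J$. Lemma~\ref{lem:tp2}(b) gives $\Delta(s_k,s_{k+1})\ge\varepsilon/2$. By Lemma~\ref{lem:budget}, $(J-1)\varepsilon/2\le\pi_{s_J}\le1-\varepsilon$, so $J\le2/\varepsilon$. Thus $M(\varepsilon)\le4\FR/\varepsilon^2$, and the exercise revenue is at most
\[
\int_0^\infty\min\{\WEL,\ 4\FR/\varepsilon^2\}\,d\varepsilon=4\sqrt{\FR\cdot\WEL}.
\]
The fee revenue is at most $\NR$ by Lemma~\ref{lem:budget}.\qed
\end{proof}

\subsection{A matching lower bound under likelihood ratio order}

\begin{lemma}\label{lem:lbhr}
For every integer $K\ge1$ there are $m=4K^2$ likelihood ratio ordered types with weights $f_t=2^{-t}$ for which $\OPT\ge(\sqrt m/64)\cdot\DET$.
\end{lemma}

The randomized menu charges no fees. It offers higher prices with higher probabilities of service, and higher types choose the higher prices. A deterministic menu cannot imitate this, because its refunds must decrease with the type.

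\begin{proof}
\emph{The types.} Let $N=4K$. Split $[m]$ into $K$ consecutive blocks of length $N$, and let $\beta(j)=\lceil j/N\rceil$ be the block of $j$. The possible values are $0$ and $v_j=2^{m+j}$ for $j\in[m]$. Let
\[
\gamma_t(k)=\begin{cases}2^{\min\{t,\,kN\}}&\text{if }k\le\beta(t),\\0&\text{otherwise,}\end{cases}
\qquad\qquad \Pr[V_t=v_j]=\frac{\gamma_t(\beta(j))}{v_j}.
\]
These probabilities sum to less than $1$, and the remaining mass is at $0$. For $s<t$, the likelihood ratio of $t$ to $s$ is below $1$ at the value $0$. It equals $1$ on the blocks before $\beta(s)$, and it is a constant of at least $1$ on block $\beta(s)$. Type $s$ has no mass above this block. So the types are likelihood ratio ordered. Since $\gamma_t\ge\gamma_s$, with strict inequality at $\beta(t)$,
\begin{equation}\label{eq:strict}
S_t(v)>S_s(v)\qquad\text{for }s<t\text{ and }0<v\le v_{\beta(t)N}.
\end{equation}
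For a type $t$ in block $k$,
\begin{equation}\label{eq:mean}
\mu_t=N\sum_{l=1}^k\gamma_t(l)\le N\big(2^t+2^{(k-1)N+1}\big)\le2N\cdot2^t .
\end{equation}

\emph{A randomized menu.} For $k\in[K]$ let $p_k=v_{(k-1)N+1}$. Option $k$ has no fee. Its price $X$ is $p_k$ with probability $k/K$, and $\infty$ otherwise. Consider a type $t$ in the upper half of block $k$. By~\eqref{eq:mean} and $N\le2^{N/2}$, we have $\mu_t\le(N+1)2^t$. Also
\[
C_t(p_k)=2^t\sum_{j:\beta(j)=k}(1-p_k/v_j)\ge(N-2)2^t .
\]
Option $k$ gives her utility at least $k(N-2)2^t/K$, and an earlier option gives at most $(k-1)(N+1)2^t/K$. The former is larger because $N+1>3k$. Later options give her $0$. So she takes option $k$ and pays $(k/K)\rho_t(p_k)\ge(k/K)2^t$. Summing over these types, $\OPT\ge\sum_k\frac N2\cdot\frac kK\ge NK/4$.

\emph{Deterministic mechanisms.} Let $(a_t,R_t)$ be deterministic. By Lemma~\ref{lem:budget} and~\eqref{eq:mean}, its fee revenue is at most $\max_tq_t\mu_t\le4N$. Call $t$ \emph{active} if $R_t\le v_{\beta(t)N}$. Only active types pay on exercise. If $s<t$ are active, then $R_t\le R_s$. Otherwise, adding their two incentive constraints gives $\int_{R_s}^{R_t}(S_t-S_s)\le0$, contradicting~\eqref{eq:strict}.

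Suppose some type is active, and let $h$ be the block of the lowest one. Every active $t$ has $\beta(t)\ge h$ and $R_t\le v_{hN}$. Therefore
\[
\rho_t(R_t)=\sum_{j:v_j\ge R_t}\gamma_t(\beta(j))\frac{R_t}{v_j}\ \le\ 2\gamma_t(h)+\sum_{j>hN}\gamma_t(\beta(j))\,2^{hN-j}.
\]
For every block $k$ we have $\sum_t2^{-t}\gamma_t(k)\le N+1$. So the exercise revenue is at most $3(N+1)$, and $\DET\le8N$. The ratio is at least $K/32=\sqrt m/64$.\qed
\end{proof}

\begin{theorem}\label{thm:hr}
For $m$ hazard rate ordered types, $\OPT\le(1+4\sqrt m)\max\{\NR,\FR\}$. The supremum of $\OPT/\DET$ over such instances is $\Theta(\sqrt m)$, and it is $\Theta(\sqrt{\log m})$ if the types are equally likely. Both rates are the same for likelihood ratio ordered types.
\end{theorem}

\begin{proof}
Since $q_t\mu_t\le\NR$, we have $\WEL\le\NR\sum_tf_t/q_t$. The sum is at most $m$, and it is at most $1+\ln m$ for equally likely types. Lemma~\ref{lem:sqrt} gives the upper bounds. For the lower bounds, use Lemma~\ref{lem:lbhr} with the largest $K$ such that $4K^2\le m$, or such that $4K^2\le\log m$ for equally likely types. In the second case, copy the types as in the proof of Theorem~\ref{thm:fosd}. In both cases, add types of value $0$ to reach $m$ types. These steps preserve likelihood ratio order.\qed
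\end{proof}

\section{Hazard rate ordered types with regular values}\label{sec:reg}

We now assume in addition that every type is regular. We use regularity only through the following fact. Let $0\le v\le R<\infty$ and $\rho=\rho_t(R)>0$. Convexity and $S_t(0)=1$ give $1/S_t(v)\le1+(v/R)/S_t(R)$, that is,
\begin{equation}\label{eq:reg}
S_t(v)\ \ge\ \frac{\rho}{\rho+v}.
\end{equation}

The plan is to show that whenever a type pays on exercise, her lottery leaves a rent to all types whose means are sufficiently larger. Lemma~\ref{lem:budget} lets us dominate all of these rents by a single measure of mass at most one. Prices drawn according to this measure then recover a constant share of the exercise revenue.

\subsection{From rents to a distribution over prices}

Call a finite refund $R$ \emph{low} for type $s$ if $W_s(R)\ge1/2$, and \emph{high} otherwise. By~\eqref{eq:left}, a high refund satisfies $R>\mu_s/2$. For $\tau>0$ define
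\[
\delta_s(R,\tau)=\begin{cases}
\frac18\,w_s(R)\cdot\ind[\tau\ge4\mu_s]&\text{if $R$ is low},\\[2pt]
\frac14\cdot\ind[\tau\ge4R]&\text{if $R$ is high},\\[2pt]
0&\text{if }R=\infty.
\end{cases}
\]
Given a mechanism, let $\kappa_s(\tau)=\E[\delta_s(X_s,\tau)]$. This function is nondecreasing and right-continuous, and $\kappa_s(\mu_s)=0$.

\begin{lemma}\label{lem:kappa}
For all $s$ and $\tau$ we have $\kappa_s(\tau)\le1-\pi_s$. For all $s<t$ we have $\kappa_s(\mu_t)\le\Delta(s,t)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:left} and the definition of a high refund, $\delta_s(R,\tau)\le1-W_s(R)$. This gives the first claim. For the second, we show that $\delta_s(R,\mu_t)\le W_t(R)-W_s(R)$ for all $R$. The right side is nonnegative, so assume that the left side is positive.

If $R$ is high, then $\mu_t\ge4R$. So $W_t(R)\ge3/4$ by~\eqref{eq:left}, while $W_s(R)<1/2$.

If $R$ is low, then $\mu_t\ge4\mu_s$. Let $\rho=\rho_s(R)\le R$. By~\eqref{eq:reg}, $S_s\ge1/2$ on $[0,\rho]$. Hence
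\[
W_t(\rho)-W_s(\rho)=\int_0^\rho(x_s-x_t)\ \ge\ \frac\rho{2\mu_s}-\frac\rho{\mu_t}\ \ge\ \frac{w_s(R)}4 .
\]
Lemma~\ref{lem:tp2}(a) with $v=\rho$ now gives $W_t(R)-W_s(R)\ge w_s(R)/8$.\qed
\end{proof}

\begin{lemma}\label{lem:measure}
For every mechanism there is a measure $\nu$ on $(0,\infty)$ of total mass at most $1$ such that $\nu((\mu_s,\tau])\ge\kappa_s(\tau)$ for all types $s$ and all $\tau>\mu_s$.
\end{lemma}

\begin{proof}
For a chain $s_1<\dots<s_r$ with $r\ge1$, define its value at $\tau$ to be
\[
\sum_{k=1}^{r-1}\kappa_{s_k}(\mu_{s_{k+1}})+\kappa_{s_r}(\tau)\qquad\text{if }\tau\ge\mu_{s_r},
\]
and $0$ if $\tau<\mu_{s_r}$. Let $\Pi(\tau)$ be the largest value of a chain at $\tau$. There are finitely many chains, so $\Pi$ is nondecreasing and right-continuous. It vanishes below $\mu_1$. By Lemmas~\ref{lem:kappa} and~\ref{lem:budget}, the value of a chain is at most $\pi_{s_r}+(1-\pi_{s_r})=1$. Let $\nu$ be the measure with distribution function $\Pi$.

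Fix $s$ and $\tau>\mu_s$. Some chain with $s_r\le s$ attains $\Pi(\mu_s)$. If $s_r<s$, append $s$ to it. Since $\kappa_s(\mu_s)=0$, in either case we have a chain that ends at $s$ and whose value at $\tau$ is $\Pi(\mu_s)+\kappa_s(\tau)$. Therefore $\Pi(\tau)-\Pi(\mu_s)\ge\kappa_s(\tau)$.\qed
\end{proof}

\subsection{A single price is approximately optimal}

\begin{theorem}\label{thm:reg}
For any finite number of regular, hazard rate ordered types, and any probabilities on them,
\[
\OPT\ \le\ 21\,\NR+20\,\FR .
\]
In particular, the better of a single price with no refund and a single price with a full refund earns at least $\OPT/41$.
\end{theorem}

\begin{proof}
Fix a mechanism and take $\nu$ from Lemma~\ref{lem:measure}. The fee revenue is at most $\NR$ by Lemma~\ref{lem:budget}. We split the exercise revenue according to whether the realized refund is low or high for the buyer's type.

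\emph{Low refunds.} For each $s$,
\[
\E\big[\rho_s(X_s)\,\ind[X_s\text{ low}]\big]\le8\mu_s\,\kappa_s(4\mu_s)\le8\mu_s\,\nu((\mu_s,4\mu_s]).
\]
Let $\mu$ be the mean of a random type, so that $y\Pr[\mu\ge y]\le\NR$ for all $y$. For every $\tau>0$,
\[
\sum_{s:\,\tau/4\le\mu_s<\tau}f_s\mu_s\ \le\ \frac\tau4\Pr[\mu\ge\tau/4]+\int_{\tau/4}^\tau\Pr[\mu\ge y]\,dy\ \le\ (1+\ln4)\,\NR .
\]
The revenue from low refunds is therefore at most
\[
8\int\sum_{s:\,\tau/4\le\mu_s<\tau}f_s\mu_s\ d\nu(\tau)\ \le\ 8(1+\ln4)\,\NR\ \le\ 20\,\NR .
\]

\emph{High refunds.} Let $\psi_s(\tau)=\sup_{R\ge\tau/4}\rho_s(R)$. This function is nonnegative and nonincreasing, and $\rho_s(R)\le\psi_s(4R)$. Let $\nu_s$ be the measure given by $\nu_s(A)=\Pr[X_s\text{ is high and }4X_s\in A]$. All of its mass lies in $(\mu_s,\infty)$, and for $\tau>\mu_s$,
\[
\nu_s((\mu_s,\tau])\le4\kappa_s(\tau)\le4\nu((\mu_s,\tau]).
\]
Taking limits, $\nu_s(A)\le4\nu(A)$ for every interval $A\subseteq(\mu_s,\infty)$ with left endpoint $\mu_s$. Each nonempty set $\{\tau>\mu_s:\psi_s(\tau)>z\}$ is such an interval. Integrating over $z\ge0$ gives
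\begin{equation}\label{eq:high}
\E\big[\rho_s(X_s)\,\ind[X_s\text{ high}]\big]\le\int\psi_s\,d\nu_s\le4\int_{(\mu_s,\infty)}\psi_s\,d\nu .
\end{equation}
Now fix $\tau>\mu_s$ and let $v=\tau/4$. For any $R\ge v$ with $\rho=\rho_s(R)>0$, we have $\rho\le\mu_s<4v$. By~\eqref{eq:reg}, $\rho_s(v)\ge v\rho/(\rho+v)\ge\rho/5$. Hence $\psi_s(\tau)\le5\rho_s(\tau/4)$. Substituting this into~\eqref{eq:high} and summing over types, the revenue from high refunds is at most
\[
20\int\sum_sf_s\,\rho_s(\tau/4)\,d\nu(\tau)\ \le\ 20\,\FR .
\]
Adding the three bounds proves the theorem.\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACHMM}
Alaei, S., Chawla, S., Huang, Z., Makhdoumi, A., Malekian, A.: Deterministic refund mechanisms. arXiv:2507.04148 (2025)

\bibitem{BL}
Battaglini, M., Lamba, R.: Optimal dynamic contracting: The first-order approach and beyond. Theoretical Economics \textbf{14}(4) (2019)

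\bibitem{BCW20}
Bergemann, D., Castro, F., Weintraub, G.: The scope of sequential screening with ex post participation constraints. Journal of Economic Theory \textbf{188} (2020)

\bibitem{BCW22}
Bergemann, D., Castro, F., Weintraub, G.: Third-degree price discrimination versus uniform pricing. Games and Economic Behavior \textbf{131} (2022)

\bibitem{BCKW}
Briest, P., Chawla, S., Kleinberg, R., Weinberg, S.M.: Pricing randomized allocations. In: SODA (2010)

\bibitem{CRTT}
Chawla, S., Rezvan, R., Teng, Y., Tzamos, C.: Pricing ordered items. In: STOC (2022)

\bibitem{CL}
Courty, P., Li, H.: Sequential screening. Review of Economic Studies \textbf{67}(4) (2000)

\bibitem{ES}
Es\H{o}, P., Szentes, B.: Optimal information disclosure in auctions and the handicap auction. Review of Economic Studies \textbf{74}(3) (2007)

\bibitem{HH}
Haghpanah, N., Hartline, J.: When is pure bundling optimal? Review of Economic Studies \textbf{88}(3) (2021)

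\bibitem{HN}
Hart, S., Nisan, N.: Selling multiple correlated goods: Revenue maximization and menu-size complexity. Journal of Economic Theory \textbf{183} (2019)

\bibitem{HK}
Hinnosaar, T., Kawai, K.: Robust pricing with refunds. RAND Journal of Economics \textbf{51}(4) (2020)

\bibitem{ISXZ}
Iyer, K., Sun, A., Xu, H., Zu, Y.: How to sell a service with uncertain outcomes. arXiv:2502.13334 (2025)

\bibitem{KS}
Kr\"ahmer, D., Strausz, R.: Optimal sales contracts with withdrawal rights. Review of Economic Studies \textbf{82}(2) (2015)

\bibitem{LS}
Li, H., Shi, X.: Stochastic sequential screening. Working Paper 793, Department of Economics, University of Toronto (2025)

\bibitem{PPPR}
Papadimitriou, C., Pierrakos, G., Psomas, C.A., Rubinstein, A.: On the complexity of dynamic mechanism design. In: SODA (2016)

\bibitem{PSW}
Psomas, A., Schvartzman, A., Weinberg, S.M.: On infinite separations between simple and optimal mechanisms. In: NeurIPS (2022)

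\bibitem{San}
Sanguanmoo, S.: Robustness and simple contracts in sequential screening. arXiv:2612.50867 (2027)

\bibitem{SS}
Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer (2007)

\bibitem{Yang}
Yang, F.: Screening frontiers. arXiv:2602.20087 (2026)

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}

\noindent\emph{Proof of Lemma~\ref{lem:basic}.}
(a) In a general two-phase mechanism, a reported type pays some $p$. After learning her value, she picks a pair $(z,r)$ from a menu, keeps the item with probability $z$, and receives the transfer $r$. Let $U(v)=\sup_{(z,r)}(zv+r)$ for $v\ge0$. This function is convex, with slopes in $[0,1]$. Let $X$ have the right derivative of $U$ as its distribution function, with any remaining mass at $\infty$, and let $a=p-U(0)$. Then $U(v)-p=\E[(v-X)^+]-a$, so every type values $(a,X)$ exactly as she values the original contract. A pair chosen at value $v$ has $z\le\Pr[X\le v]$. The original net payment is therefore
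\[
p-r=p+zv-U(v)\ \le\ a+\E\big[X\cdot\ind[X\le v]\big],
\]
and the right side is the payment under $(a,X)$. If every $z$ is $0$ or $1$, then $X$ is a constant.

(b) Suppose that the smallest fee is $-c<0$. Every type can take that option, so every type has utility at least $c$. Raising $a_1,\dots,a_m$ by $c$ preserves~\eqref{eq:ic} and increases the revenue.

(c) Types with the same distribution have the same set of best options. Giving all of them the most profitable of their options preserves~\eqref{eq:ic} and does not lower the revenue. Conversely, a mechanism for the merged instance is also a mechanism for the original one. A type whose value is always $0$ pays nothing when fees are nonnegative, and she can be given the null option.\qed

\end{document}
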